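\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proofidea}{\par\medskip\noindent\textbf{Proof idea.}\ }{\par\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pim}{\pi^i_\alpha}

\title{A Short Proof That Online Imitation Preserves Unlikeliness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imitator in an environment that never resets must live with every mistake it makes while learning. Cohen, Hutter, and Nanda constructed an imitator for this setting whose requests for help become rare, and under which events that the demonstrator would make unlikely stay unlikely. Their proof goes through a convergence theory for three families of sequence predictors. We replace that theory with a one-step calculation for a single potential function. The resulting proof is self-contained and needs nothing deeper than Jensen's inequality. It applies to the same imitator under the same assumptions, and it improves the bounds. If $w$ is the prior weight on the demonstrator, $\alpha$ the imitator's caution parameter, and $\A$ the action set, the constant $|\A|\alpha^{-3}(24w^{-1}+12)$ becomes $8\alpha^{-1}w^{-1}$. For the query bound, this is optimal up to an absolute factor.
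\end{abstract}

\section{Introduction}

A learner that acts on its predictions changes the data it will later see. Small errors in the long run are then a weak guarantee, since one early action may already have led somewhere the demonstrator would never go. We would rather have a guarantee about the learner's whole history.

\citet{cohen2022} provide one. Their imitator keeps a posterior over a countable class of demonstrator models. It takes each action with the least probability that any leading model assigns to it, and otherwise hands control to the demonstrator. Their main result, Preserving Unlikeliness, bounds the probability of an event under the imitator in terms of its probability under the demonstrator. Most of the difficulty lies in a supporting theorem, Limited Querying, which says that the cubed query probabilities have a finite expected sum.

We prove both from the definitions (Theorems \ref{thm:query} and \ref{thm:main}). A leading model always has at least $\alpha$ times the posterior weight of the truth. We therefore track
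\[
\sum_{\text{models}}\log\left(1+\frac{\text{posterior weight of the model}}{\alpha\cdot\text{posterior weight of the truth}}\right).
\]
This potential is non-negative and starts below $1/(\alpha w)$. When the query probability is $\theta$, a query lowers it by at least $\theta^2/8$ on average, so the timestep lowers it by at least $\theta^3/8$ on average. That proves Limited Querying. A change of measure then gives Preserving Unlikeliness.

Section \ref{sec:related} discusses earlier proofs and what we take from them. Sections \ref{sec:prelim} and \ref{sec:imitation} give the setting and the imitator, and Section \ref{sec:example} gives an example that forces many queries. The theorems are stated in Section \ref{sec:results} and proved in full in Section \ref{sec:proofs}. Appendix \ref{sec:companion} derives some companion guarantees, on which neither theorem depends.

\section{Related Work}\label{sec:related}

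\citet{poland2005} study prediction with the maximum a posteriori model in a countable class. By comparing several auxiliary predictors, they bound its total expected squared error by $21/w$. They also show, with deterministic models that are refuted one at a time, that such predictors can incur error of order $1/w$.

\citet{cohen2022} extend that method to the top $n$ models. They define three predictors for each $n$, link them to the truth through three lemmas and a convergence theorem, and recover the $n$th model from the difference of two consecutive mixtures. This gives a second convergence theorem, which they transfer to imitation by encoding the interaction as a sequence prediction problem. We use none of those steps. We do keep their idea for passing from queries to events, which is to discount each timestep by the factor by which the imitator can inflate an action's probability. We shorten that passage, and replace their inversion through the Lambert $W$ function with a substitution. Later work uses their imitator as a base policy for regularized reinforcement learning \citep{cohen2024}, but we know of no other proof of their theorems.

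\citet{li2026} are closest to our argument, although they do not consider imitation. They show that a predictor which always selects a model within a factor $\alpha$ of the largest posterior weight has total expected squared error at most $336/(\alpha w)$, and that this order is sharp. They observe that a selected model's likelihood ratio against the truth exceeds a threshold, and they treat each model separately against the truth. Our proof has the same starting point, and in sequence prediction the order $1/(\alpha w)$ is theirs. Their bound for each pair comes from a stopping argument that invokes the theorem of \citet{poland2005}. A proof of Limited Querying through their result would therefore contain that theorem, the stopping argument, and the encoding step, and converting squared error to query probability would cost a factor depending on $|\A|$. Our proof avoids all four.

Telescoping the logarithm of the ratio between a mixture and the truth is the classical argument of \citet{solomonoff1978}. Each term of our potential is such a logarithm, for an unnormalized mixture of just two models. Our contribution is to sum these terms and read the query probability directly off the decrease of the sum.

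\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next are those of \citet{cohen2022}. Logarithms are natural.

The action set $\A$ and observation set $\Ob$ are finite. Timestep $t=0,1,\dots$ produces $h_t=(q_t,a_t,o_t)\in\{0,1\}\times\A\times\Ob$, where $q_t=1$ means that the demonstrator was queried and chose the action. The history is $h_{<t}=(h_0,\dots,h_{t-1})$. A policy specifies probabilities $\pi(q_t,a_t\mid h_{<t})$, with action marginal $\pi(a_t\mid h_{<t})$, and the environment specifies probabilities $\mu(o_t\mid h_{<t}q_ta_t)$. Both may depend on the history in any way.

The model class $\Pi$ is a finite or countable set of policies that always set $q_t=1$. It carries a prior with $w(\pi)>0$ and $\sum_{\pi\in\Pi}w(\pi)=1$. The demonstrator's policy is $\pi^d$. We call $\mu$ and $\pi^d$ \emph{fair} if their probabilities do not depend on the query bits on which they are conditioned.

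\section{Imitation}\label{sec:imitation}

The posterior is updated only on actions chosen by the demonstrator:
\[
w(\pi\mid h_{<t})\ \propto\ w(\pi)\prod_{k<t:\,q_k=1}\pi(a_k\mid h_{<k}).
\]
(If every product is zero, use the prior. Such histories will have probability zero.) Fix $\alpha\in(0,1]$. List the models of positive posterior weight as $\pi_1,\pi_2,\dots$ in non-increasing order of that weight, with any rule for ties. The \emph{top models} are
\begin{equation}\label{eq:top}
\Pi^\alpha_{h_{<t}}:=\Bigl\{\pi_n:\ w(\pi_n\mid h_{<t})\ge\alpha\sum_{m\le n}w(\pi_m\mid h_{<t})\Bigr\}.
\end{equation}
This set contains $\pi_1$ and has at most $1/\alpha$ elements. The imitator $\pim$ and its query probability $\theta_t$, a function of $h_{<t}$, are given by
\begin{align}
\pim(0,a\mid h_{<t})&:=\min_{\pi\in\Pi^\alpha_{h_{<t}}}\pi(a\mid h_{<t}),\label{eq:min}\\
\theta_t&:=1-\sum_{a\in\A}\pim(0,a\mid h_{<t}),\notag\\
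\pim(1,a\mid h_{<t})&:=\theta_t\,\pi^d(a\mid h_{<t}).\label{eq:ask}
\end{align}
We write $\PP$ for the law of the infinite history when $\pim$ acts in $\mu$, and $\E$ for its expectation. We write $\QQ$ for the law when $\pi^d$ acts in $\mu$ throughout. Finally, $E$ is the event that $\pi^d\in\Pi^\alpha_{h_{<t}}$ for every $t$.

\section{Toy Example}\label{sec:example}

The following example shows what a query bound must allow. It adapts the lower bounds of \citet[Example 8]{poland2005} and \citet{li2026} to the imitator.

Fix $\alpha\le1/4$ and $w\le1/2$. There is one observation, and $\A=\{0,1\}$. The demonstrator always plays $0$ and has prior weight $w$. There are $N=\lfloor(1-w)/(2\alpha w)\rfloor$ other models, numbered $0,\dots,N-1$, each of weight $v=(1-w)/N$. Model $j$ plays $1$ at time $j$ and $0$ at all other times. Ties go to the lower number. Since $(1-w)/(2\alpha w)\ge2$,
\[
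N>\frac{1-w}{4\alpha w}\ge\frac1{8\alpha w}
\qquad\text{and}\qquad
2\alpha w\le v<4\alpha w\le w.
\]

Suppose that at time $j<N$, exactly the models $0,\dots,j-1$ have been refuted. Then the demonstrator ranks first and model $j$ ranks second. Both are top models, because $v\ge\alpha(w+v)$. They disagree completely, so $\theta_j=1$, and the query refutes model $j$ alone. By induction,
\begin{equation}\label{eq:lower}
\sum_{t=0}^\infty\theta_t^3\ \ge\ N\ >\ \frac{1}{8\alpha\,w(\pi^d)}.
\end{equation}

\section{Results}\label{sec:results}

We make the same standing assumption as \citet{cohen2022}.

\begin{assumption}[Realizability]
$\pi^d\in\Pi$.
\end{assumption}

Their bounds are expressed through the constant $s_\alpha$ below, and ours through $s_0$:
\[
s_0:=\frac{8}{\alpha\,w(\pi^d)}\ \le\ |\A|\,\alpha^{-3}\bigl(24\,w(\pi^d)^{-1}+12\bigr)=:s_\alpha .
\]

\begin{theorem}[Limited Querying]\label{thm:query}
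$\displaystyle\E\sum_{t=0}^\infty\theta_t^3\le s_0$.
\end{theorem}

\citet{cohen2022} left open whether their cubic dependence on $1/\alpha$ could be reduced. Theorem \ref{thm:query} makes it linear and removes the number of actions. By Inequality \eqref{eq:lower}, for $\alpha\le1/4$ and $w(\pi^d)\le1/2$, no bound in terms of these two quantities can be better by more than a factor of $64$.

The main theorem follows.

\begin{theorem}[Preserving Unlikeliness]\label{thm:main}
Let $\mu$ and $\pi^d$ be fair, let $t\ge1$, and let $s\ge s_0$. Regard $B\subset(\A\times\Ob)^t$ as an event about the first $t$ actions and observations, and put $D=B\cap E$. For every $x>0$,
\begin{equation}\label{eq:max}
\PP(D)\le\max\left\{e^x\,\QQ(B),\ \frac{t^2s}{x^3}\right\}.
\end{equation}
In particular, $\PP(D)=0$ if $\QQ(B)=0$, and otherwise
\begin{equation}\label{eq:explicit}
\PP(D)\le\frac{t^2s}{\left(\log\dfrac{t^2s}{27\,\QQ(B)}-3\log\log\left(1+\dfrac{t^{2/3}s^{1/3}}{3\,\QQ(B)^{1/3}}\right)\right)^{3}}.
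\end{equation}
\end{theorem}

With $s=s_\alpha$, Inequality \eqref{eq:explicit} is exactly the theorem of \citet{cohen2022}. As they show, the restriction to $E$ costs little when $\alpha$ is small, since $\PP(E)\ge1-\alpha/w(\pi^d)$. We recall their proof of this in Appendix \ref{sec:companion}.

\section{Key Proofs}\label{sec:proofs}

On every history of positive $\PP$-probability, $w(\pi^d\mid h_{<t})>0$, because queried actions are drawn from $\pi^d$. So we may define
\[
X_t(\pi):=\frac{w(\pi\mid h_{<t})}{\alpha\,w(\pi^d\mid h_{<t})},
\qquad
\Phi_t:=\sum_{\pi\in\Pi}\log\bigl(1+X_t(\pi)\bigr).
\]
Then $0\le\Phi_t\le\sum_\pi X_t(\pi)=1/(\alpha\,w(\pi^d\mid h_{<t}))$. \emph{Every top model has $X_t(\pi)\ge1$}, since the sum in Equation \eqref{eq:top} includes the largest posterior weight. This holds whether or not $\pi^d$ is itself a top model.

We begin with the query bound.

\begin{proofidea}
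To first order, no term of $\Phi_t$ increases on average. The imitator queries because it underestimates the probabilities of the demonstrator's actions. Whenever an underestimated action is observed, the top model responsible loses ground to the truth, and the concavity of the logarithm turns that loss into a second-order decrease.
\end{proofidea}

\begin{proof}[Proof of Theorem \ref{thm:query}]
Fix $h_{<t}$ of positive probability and drop it from the notation. Let $\E_a$ denote the average over $a\sim\pi^d$, which involves only actions with $\pi^d(a)>0$. The imitator's relative shortfall on such an action is
\[
g(a):=\max\left\{0,\ 1-\frac{\pim(0,a)}{\pi^d(a)}\right\},
\qquad\text{and}\qquad
\E_a\,g(a)\ge1-\sum_{a\in\A}\pim(0,a)=\theta_t.
\]

Without a query, $\Phi_{t+1}=\Phi_t$. A query that returns $a$ multiplies $X_t(\pi)$ by $\pi(a)/\pi^d(a)$. It therefore multiplies $1+X_t(\pi)$ by $1+u_\pi(a)$, where
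\[
u_\pi(a):=\frac{X_t(\pi)}{1+X_t(\pi)}\left(\frac{\pi(a)}{\pi^d(a)}-1\right)>-1.
\]
We have $\E_a\,u_\pi(a)\le0$, because $\E_a[\pi(a)/\pi^d(a)]\le1$. The series $\sum_\pi u_\pi(a)$ converges absolutely, because $|u_\pi(a)|\le X_t(\pi)/\pi^d(a)$.

If $g(a)>0$, take a top model $\pi$ that attains the minimum in Equation \eqref{eq:min} for $a$. It has $X_t(\pi)\ge1$, so $u_\pi(a)\le-g(a)/2$. Apply $\log(1+u)\le u-u^2/2$, valid for $-1<u\le0$, to this model, and $\log(1+u)\le u$ to the rest:
\begin{equation}\label{eq:step}
\sum_\pi\log\bigl(1+u_\pi(a)\bigr)\le\sum_\pi u_\pi(a)-\frac{g(a)^2}{8}.
\end{equation}
If $g(a)=0$, the same inequality follows from $\log(1+u)\le u$ alone. Hence
\[
\E[\Phi_{t+1}-\Phi_t\mid h_{<t}]
\overset{(a)}{=}\theta_t\,\E_a\sum_\pi\log\bigl(1+u_\pi(a)\bigr)
\overset{(b)}{\le}-\frac{\theta_t}{8}\,\E_a\bigl[g(a)^2\bigr]
\overset{(c)}{\le}-\frac{\theta_t^3}{8},
\]
where $(a)$ uses Equation \eqref{eq:ask}, $(b)$ uses Inequality \eqref{eq:step} and $\E_a\,u_\pi(a)\le0$, and $(c)$ uses Jensen's inequality and $\E_a\,g(a)\ge\theta_t$. Taking expectations and summing over $t<T$ gives $\E\sum_{t<T}\theta_t^3\le8(\Phi_0-\E\Phi_T)\le s_0$. Let $T\to\infty$.
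\end{proof}

We now pass from queries to events.

\begin{proofidea}
Let $S$ be the sum of the first $t$ query probabilities. On $E$, a discount of $e^{-S}$ cancels whatever probability the imitator adds to an outcome. If $S$ is typically small on $D$, then $\PP(D)$ cannot be much larger than $\QQ(B)$. If $S$ is typically large on $D$, then $D$ is unlikely by Theorem \ref{thm:query}.
\end{proofidea}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S:=\sum_{k<t}\theta_k$. Fix $y=a_0o_0\cdots a_{t-1}o_{t-1}$. Each choice of $q_0,\dots,q_{t-1}$ completes $y$ to a history, for which we put
\[
c_k:=\ind\bigl[\pi^d\in\Pi^\alpha_{h_{<k}}\bigr]\;e^{-\theta_k}\;\pim(q_k,a_k\mid h_{<k})\;\mu(o_k\mid y_{<k}a_k).
\]
Fairness lets us condition $\mu$ and $\pi^d$ on $y_{<k}=a_0o_0\cdots a_{k-1}o_{k-1}$ in place of $h_{<k}$. When $\pi^d$ is a top model, Equations \eqref{eq:min} and \eqref{eq:ask} give $\pim(a_k\mid h_{<k})\le(1+\theta_k)\,\pi^d(a_k\mid y_{<k})$. Since $1+\theta_k\le e^{\theta_k}$, it follows that
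\[
\sum_{q_k}c_k\le\pi^d(a_k\mid y_{<k})\,\mu(o_k\mid y_{<k}a_k).
\]
The right side involves no query bits, and $c_k$ involves only $q_0,\dots,q_k$. So we can sum out $q_{t-1},\dots,q_0$ in that order, to get
\[
\E\bigl[\ind_{\{y\}\cap E}\,e^{-S}\bigr]\le\sum_{q_0,\dots,q_{t-1}}\ \prod_{k<t}c_k\le\QQ(y).
\]
Summing over $y\in B$ yields $\E[\ind_D\,e^{-S}]\le\QQ(B)$. Also, $S^3\le t^2\sum_{k<t}\theta_k^3$ by convexity, so Theorem \ref{thm:query} yields $\E[\ind_D\,S^3]\le t^2s$.

We may assume $\PP(D)>0$. Let $m:=\E[S\mid D]$. By Jensen's inequality, the last two bounds imply
\begin{equation}\label{eq:two}
\PP(D)\,e^{-m}\le\QQ(B)
\qquad\text{and}\qquad
\PP(D)\,m^3\le t^2s.
\end{equation}
The first proves Inequality \eqref{eq:max} when $m\le x$, and the second proves it when $m>x$.

If $\QQ(B)=0$, let $x\to\infty$. Otherwise, take
\[
z:=\left(\frac{t^2s}{27\,\QQ(B)}\right)^{1/3},
\qquad
x:=3\log\frac{z}{\log(1+z)},
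\]
so that $t^2s/x^3$ is the right side of Inequality \eqref{eq:explicit}. From $z/(1+z)\le\log(1+z)<z$ we get $0<x\le3\log(1+z)$. Thus
\[
e^x\,\QQ(B)=\frac{t^2s}{\bigl(3\log(1+z)\bigr)^3}\le\frac{t^2s}{x^3},
\]
and Inequality \eqref{eq:max} becomes Inequality \eqref{eq:explicit}.
\end{proof}

\section{Conclusion}

The main theorem of \citet{cohen2022} can be proved without any convergence result for sequence predictors. One potential function controls the queries, with the best possible dependence on $\alpha$ and $w(\pi^d)$, and the queries control the probabilities of events. The only property of the top set that we used is that its members have at least $\alpha$ times the posterior weight of the truth. Both theorems therefore hold for any other rule that selects a nonempty set of such models, for instance all models within a factor $\alpha$ of the leader. Realizability remains essential to the argument.

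\appendix

\section{Companion Guarantees}\label{sec:companion}

The improved constant carries over to the other guarantees for the imitator. The arguments for (i) and (ii) below are those of \citet{cohen2022}. We write $\mathrm{KL}_t$ for the divergence between laws of the first $t$ actions and observations.

\begin{corollary}
Suppose $\delta:=\alpha/w(\pi^d)<1$.
\begin{enumerate}
\item[(i)] \textup{(Top Models Contain Truth)} $\PP(E)\ge1-\delta$.
\item[(ii)] \textup{(Predictive Convergence)}
\[
\E\left[\sum_{t=0}^\infty\Bigl(\sum_{a\in\A}\bigl|\pim(0,a\mid h_{<t})-\pi^d(a\mid h_{<t})\bigr|\Bigr)^3\ \middle|\ E\right]\le\frac{s_0}{1-\delta}.
\]
\item[(iii)] \textup{(KL Bound)} If $\mu$ and $\pi^d$ are fair, then for $t\ge1$,
\[
\mathrm{KL}_t\bigl(\PP(\cdot\mid E)\,\big\|\,\QQ\bigr)\le\left(\frac{s_0}{1-\delta}\right)^{1/3}t^{2/3}-\log(1-\delta).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
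(i) A query multiplies each $X_t(\pi)$ by a factor of mean at most $1$, and other timesteps leave it unchanged. So $Z_t:=w(\pi^d\mid h_{<t})^{-1}=\alpha\sum_\pi X_t(\pi)$ is a non-negative supermartingale. The inequality of \citet{ville1939} states that such a process ever reaches a level $c>0$ with probability at most $\E Z_0/c$. Taking $c=1/\alpha$, with probability at least $1-\delta$ we have $w(\pi^d\mid h_{<t})>\alpha$ for all $t$. By Equation \eqref{eq:top}, this implies $E$.

(ii) On $E$, we have $\pim(0,a\mid h_{<t})\le\pi^d(a\mid h_{<t})$ for all $a$, so the inner sum equals $\theta_t$. Apply Theorem \ref{thm:query} and (i).

(iii) For each $y\in(\A\times\Ob)^t$ with $\PP(y\mid E)>0$, the first bound in \eqref{eq:two}, with $B=\{y\}$, gives
\[
\log\frac{\PP(y\mid E)}{\QQ(y)}\le\E\bigl[S\bigm|\{y\}\cap E\bigr]-\log\PP(E).
\]
Averaging over $y\sim\PP(\cdot\mid E)$ bounds the divergence by $\E[S\mid E]-\log\PP(E)$. The second bound in \eqref{eq:two}, with $B=(\A\times\Ob)^t$, gives $\E[S\mid E]\le(t^2s_0/\PP(E))^{1/3}$. Apply (i).
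\end{proof}

Part (iii) differs from the KL Bound of \citet{cohen2022}, which has $\QQ(\cdot\mid E)$ as its second argument. The change is needed if $E$ is evaluated under $\QQ$ with the demonstrator's own query record, which is all ones. Take one observation, $\A=\{0,1\}$, $\alpha=1/4$, and two models of equal weight: a uniformly random demonstrator, and a model that always plays $1$. Under $\QQ$, an initial $0$ ensures $E$, while the actions $11$ reduce the truth's weight to $1/5$ and violate $E$. So $\QQ(11\mid E)=0$. The imitator can play $11$ unaided, then query and see a $0$, so $\PP(11\mid E)>0$. The divergence between the two conditioned laws is therefore infinite at $t=2$. This has no bearing on Theorems \ref{thm:query} and \ref{thm:main}.

\end{document}
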